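# A One-Square Proof That the Evidence Prior Is Not Exact

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wolpert (1993) showed that averaging an exponential prior over its hyperparameter never gives a prior of the same form, unless the hyperparameter was certain to begin with. This paper proves that theorem by expanding a single square. The proof uses no differentiation, moments, convexity inequality, or uniqueness theorem for transforms. The same square also determines the exact scope of the theorem: it holds if and only if the penalty function takes at least three values. The paper ends with short derivations of Wolpert's accompanying results on when the evidence approximation to the posterior is accurate.

## 1 THE EVIDENCE APPROXIMATION TO THE PRIOR

In Bayesian training of a neural net, the prior over the weight vector $\mathbf w$ is often built from a real-valued penalty $U(\mathbf w)$ and a hyperparameter $\gamma$:

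$$P(\mathbf w\mid\gamma)=\frac{e^{-\gamma U(\mathbf w)}}{Z(\gamma)},\qquad P(\mathbf w)=\int d\gamma\,P(\gamma)\,\frac{e^{-\gamma U(\mathbf w)}}{Z(\gamma)}. \tag{1}$$

Here $0<Z(\gamma)<\infty$. The notation $\int d\gamma\,P(\gamma)$ stands for integration against any non-negative measure, so delta functions and un-normalizable hyperpriors are permitted. For weight decay, $U$ is the sum of the squared weights.

The evidence approximation (Gull 1989, MacKay 1992) replaces the average in equation 1 with $P(\mathbf w\mid\gamma')$, for one value $\gamma'$ chosen from the training set $L$. Theorem 1 of (Wolpert 1993) says that this can reproduce $P(\mathbf w)$ only if $P(\gamma)$ is a delta function. That theorem is our main subject. The same fact is the starting point of a recent discussion of hierarchical maximum entropy models (Brewer 2026).

Earlier work offers three routes to it.

- Wolpert differentiates under the integral with respect to $U$, reads off the moments of a reweighted hyperprior, and finds that its variance is zero.
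- One can appeal to uniqueness of Laplace transforms, or to identifiability of mixtures (see Teicher 1961). This is brief only because a harder theorem does the work.
- The shortest route I know of uses convexity. Shaked (1980) compared a mixture from an exponential family with a single member, and Whitt (1985) noted that the ratio of their densities is log-convex (see Yu 2009, section 2). To get Wolpert's theorem this way, one uses that non-constant exponentials are strictly convex, that strictness survives mixing, and that a strictly convex function cannot take the same value three times.

The proof below keeps Wolpert's final step, that a non-negative function with zero integral vanishes almost everywhere, and reaches it in one equation. The square it uses is classical: it is the one showing that Laplace transforms are "exponentially convex" (Bernstein 1929, Widder 1941). The point made here is that this square suffices by itself.

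Section 2 gives the proof. Section 3 extends it to every $U$ for which the statement is true. Section 4 treats Wolpert's results on the posterior.

## 2 THE PROOF

Wolpert states no condition on $U$, but by differentiating with respect to it he treats its values as filling an interval. They do so for any non-constant continuous $U$ on $\mathbf R^N$. In this section we need only that $U$ takes two distinct values $u$ and $v$, and also their midpoint. Section 3 removes the need for the midpoint.

**Theorem 1** (Wolpert): *If $P(\mathbf w)=Ce^{-\alpha U(\mathbf w)}$ for constants $C>0$ and $\alpha$, then $P(\gamma)$ gives zero mass to $\{\gamma\ne\alpha\}$.*

Proof: Put $Q(\gamma)=P(\gamma)/[CZ(\gamma)]$. Dividing equation 1 by $Ce^{-\alpha U(\mathbf w)}$ shows that

$$g(t)\equiv\int d\gamma\,Q(\gamma)\,e^{(\alpha-\gamma)t}$$

equals 1 at every value $t$ of $U$. Therefore

$$\int d\gamma\,Q(\gamma)\Big[e^{(\alpha-\gamma)u/2}-e^{(\alpha-\gamma)v/2}\Big]^2=g(u)-2g\Big(\frac{u+v}{2}\Big)+g(v) \tag{2}$$

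equals $1-2+1=0$. The square is positive for every $\gamma\ne\alpha$, so $Q$, and hence $P$, gives that set zero mass. QED.

Equation 2 is a sum of three finite integrals, so there is no exchange of limits to justify. The only properties of the exponential used are that it is positive, is one-to-one, and turns sums into products.

## 3 THE SCOPE OF THE THEOREM

If $\mathbf w$ is discrete, no value of $U$ need be the midpoint of two others. Differentiation with respect to $U$ is then unavailable, but equation 2 still applies, since it is an identity whenever its three terms are finite.

**Theorem 2:** *Theorem 1 holds for every $U$ taking at least three values. It fails if $U$ takes fewer.*

Proof: Let $u_1<u_2<u_3$ be values of $U$, and let $M$ be the supremum of $g$ on $I=[u_1,u_3]$. Exponentials are monotone, so $M\le g(u_1)+g(u_3)=2$. Given $t\in I$, let $u$ be an endpoint of $I$ nearest to $t$, and let $v=2t-u$, which lies in $I$. Equation 2 gives

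$$0\le\int d\gamma\,Q(\gamma)\Big[e^{(\alpha-\gamma)u/2}-e^{(\alpha-\gamma)v/2}\Big]^2\le 1-2g(t)+M.$$

Since $t$ is arbitrary, $2M\le1+M$, so $M\le1$. Now take $t=u_2$. Then $u\ne v$ and the right side is at most 0, so the integral vanishes and we finish as in theorem 1.

For the second claim, let $P(\gamma)$ put mass $1/2$ on each of two points. Then $P(\mathbf w)$ is a positive function of $U(\mathbf w)$. If $U$ takes just the values $a<b$, at which this function equals $p_a$ and $p_b$, then $P(\mathbf w)\propto e^{-\alpha U(\mathbf w)}$ with $\alpha=\ln(p_a/p_b)/(b-a)$. If $U$ is constant, any $\alpha$ will do. QED.

So some condition on $U$ has to be read into Wolpert's statement, and theorem 2 gives the weakest possible one. The proof uses the hypothesis at only three points. It therefore also covers densities that agree only almost everywhere, provided $U$ still takes three values after any null set is removed.

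Equation 2 also handles approximate equality. For any $C>0$ and $\alpha$, $g(U(\mathbf w))$ is the ratio of the true prior to $Ce^{-\alpha U(\mathbf w)}$. Fix $\mathbf w$ with $0<P(\mathbf w)<\infty$, put $t=U(\mathbf w)$, and suppose that $g(t\pm h)\le(1+\eta)g(t)$ for some $h>0$. By Bayes' theorem, $P(\gamma\mid\mathbf w)=Q(\gamma)e^{(\alpha-\gamma)t}/g(t)$. Taking $u=t-h$ and $v=t+h$ in equation 2, dividing by $g(t)$, and using $|\sinh x|\ge|x|$, we get

$$h^2\int d\gamma\,P(\gamma\mid\mathbf w)(\gamma-\alpha)^2\le\int d\gamma\,P(\gamma\mid\mathbf w)\,4\sinh^2\frac{h(\gamma-\alpha)}{2}\le2\eta.$$

Thus the prior can have nearly the shape $e^{-\alpha U}$ over a wide range of penalties around $t$ only if $P(\gamma\mid\mathbf w)$ is concentrated near $\alpha$.

## 4 THE CONDITIONS ON THE POSTERIOR

This section is independent of the preceding two, and $\gamma$ may now be a vector. Let $B$ be the closed box with center $\gamma'$ and half-widths $\delta_i>0$. Write

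$$q(\mathbf w)=P(\mathbf w\mid\gamma',L),\qquad S(\mathbf w)=\int_B d\gamma\,P(\mathbf w,\gamma\mid L),\qquad 1-\rho=\int_B d\gamma\,P(\gamma\mid L).$$

Wolpert's three conditions, for positive constants $\lambda<1$, $\tau$, $k$ and $\varepsilon$, are:

(i) $P(\gamma\mid L)<\lambda P(\gamma'\mid L)$ for all $\gamma$ not in the interior of $B$.

(ii) $|P(\mathbf w\mid\gamma,L)-q(\mathbf w)|\le\tau$ for all $\gamma\in B$ and all $\mathbf w$.

(iii) $|P(\mathbf w\mid L)-kS(\mathbf w)|\le\varepsilon$ for all $\mathbf w$.

He says that "evidence works", with positive constants $\varphi$ and $\Delta$, if $|P(\mathbf w\mid L)-\varphi q(\mathbf w)|\le\Delta$ for all $\mathbf w$.

His theorems 2 and A.1 are the two directions of the next statement. The argument is his, carried out once for both.

**Theorem 3:** *Assume (ii), and let $\varphi=k(1-\rho)>0$. If (iii) holds, then evidence works with $\Delta=\varepsilon+\tau\varphi\le\varepsilon+\tau k$. If evidence works, then (iii) holds with $\varepsilon=\Delta+\tau\varphi$.*

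Proof: Integrating (ii) over $B$ against $kP(\gamma\mid L)$ gives $|kS(\mathbf w)-\varphi q(\mathbf w)|\le\tau\varphi$. Both claims follow from the triangle inequality. QED.

Wolpert's theorem 3 locates a peak in each $\gamma_i$, with the other components held at $\gamma'$, by a contradiction argument on the sign of a derivative. Comparing the boundary of $B$ with its center is more direct, and handles all components at once.

**Theorem 4:** *Assume (i) and (ii), and that evidence works. Let $P(\mathbf w\mid L)>\Delta+\tau\varphi\lambda/(1-\lambda)$, and let $P(\mathbf w,\gamma\mid L)$ be continuous in $\gamma$. Then its maximum over $B$ is attained in the interior of $B$. So is its maximum over each axis-parallel chord of $B$ through $\gamma'$.*

Proof: Write $q=q(\mathbf w)$. Since $\varphi q\ge P(\mathbf w\mid L)-\Delta$, the hypothesis gives $\lambda(q+\tau)<q$. For $\gamma$ on the boundary of $B$, (i) and (ii) then give

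$$P(\mathbf w,\gamma\mid L)=P(\mathbf w\mid\gamma,L)\,P(\gamma\mid L)\le(q+\tau)\,\lambda P(\gamma'\mid L)<q\,P(\gamma'\mid L)=P(\mathbf w,\gamma'\mid L).$$

The maxima exist by compactness, and none can lie on the boundary. QED.

In particular, suppose that

$$P(\mathbf w,\gamma\mid L)\propto\frac{P(\gamma_1)\,e^{-\gamma_1U(\mathbf w)}}{Z_1(\gamma_1)}\times\frac{P(\gamma_2)\,e^{-\gamma_2V(\mathbf w,L)}}{Z_2(\gamma_2,\mathbf w)},$$

with all factors differentiable in $\gamma$. At the interior maximum this function is positive and its logarithm has zero gradient. So for each $\mathbf w$ as in theorem 4, $B$ contains a solution of

$$U(\mathbf w)=\partial_{\gamma_1}\ln\frac{P(\gamma_1)}{Z_1(\gamma_1)},\qquad V(\mathbf w,L)=\partial_{\gamma_2}\ln\frac{P(\gamma_2)}{Z_2(\gamma_2,\mathbf w)}.$$

This is the test of the evidence approximation given in Wolpert's theorem 4.

## 5 CONCLUDING REMARKS

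In the setting where Wolpert proved it, his theorem on the prior reduces to $1-2+1=0$. Compared with his proof, this removes the differentiation under the integral and the moment calculation. Compared with the convexity argument, which is already short, the gain is smaller: three facts about strict convexity are replaced by one algebraic identity. The extension to unevenly spaced values in theorem 2 uses the same identity, but I do not claim that this extension is shorter than an appeal to convexity.

Finally, theorem 1 concerns exact agreement of priors. It does not conflict with the evidence procedure giving good predictions, for which see (MacKay 1999).
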